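# The Parallel Depth of Test-Time Training with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a test-time training layer can be parallelized along its sequence. Such a layer takes one gradient step on an inner loss for each of $T$ chunks of tokens. With the squared loss, it is a linear recurrence and has polylogarithmic depth. We show that for every smooth convex loss, $\tilde O(\sqrt T)$ linear recurrences approximate all states to constant relative error. We then show that the exponent $1/2$ is optimal for the Huber, logistic, and squared hinge losses, unless every polynomial-time computation can be parallelized to depth $n^\delta$ for every $\delta>0$. The lower bound holds for nonexpansive updates, logarithmic precision, and algorithms that see all the data. Under the same assumption, the $\sqrt\kappa$ dependence of accelerated gradient descent is optimal among parallel algorithms.

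## 1. Introduction

A test-time training (TTT) layer is a recurrent layer whose state is itself a model, trained on the tokens as they arrive (Sun et al., 2024). When this model is linear and its loss is squared, the update is the delta rule. The recurrence is then affine, and it can be parallelized over the sequence (Yang et al., 2024).

Other inner losses, such as the Huber loss (Behrouz et al., 2025), destroy this structure. Implementations therefore group tokens into chunks, sometimes very large ones (Zhang et al., 2025), and process the chunks in order. Alternatively, they run an iterative solver over the whole sequence (Lim et al., 2024; Loo et al., 2026). It has remained open how much sequential computation is necessary, even for a linear model with a convex loss.

Stability makes this question delicate. The usual way to show that a recurrence is inherently sequential is to simulate logic gates with it. Such simulations either amplify differences between states or let the signal shrink exponentially. A stable convex gradient step never amplifies differences, and an exponentially small signal does not matter to an approximate solver.

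We show that the answer is $T^{1/2\pm o(1)}$, where $T$ is the number of chunks. The upper bound is unconditional. The lower bound needs a complexity assumption, since the problem has polylogarithmic depth if $\mathsf P=\mathsf{NC}$.

**Our Contributions.**

- Every stable layer with a smooth convex loss can be evaluated by $\tilde O(\sqrt T)$ passes of the delta rule. For a strongly convex loss, logarithmically many passes suffice.
- Layers whose loss has a saturating derivative simulate circuits of size $S$ and depth $D$ with $D^{2+o(1)}\operatorname{polylog}S$ chunks. The signal is a constant fraction of the state's norm.
- Any polynomial improvement on $\sqrt T$ for these layers would parallelize all of $\mathsf P$.
- The same construction shows that acceleration is depth-optimal for regularized regression, without an oracle model.
- With one token per step, polylogarithmic depth is still impossible unless $\mathsf{EXP}=\mathsf{PSPACE}$.

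## 2. Setting

We fix a convex inner loss $\ell:\mathbb R\to\mathbb R$. A token is a key $a\in\mathbb R^d$ with a value $v\in\mathbb R$, and it incurs the loss $\ell(\langle a,w\rangle-v)$. Chunk $t$ has a matrix $K_t$ whose rows are its keys, a vector $v_t$ of values, a step size $\eta_t>0$, and a gate $\alpha_t\in[0,1]$.

> **Scheme 1: Test-Time Training Layer**
>
> **Initialization:** $w_0=0$.
>
> **Update for each chunk $t\in[T]$:**
> $$w_t=\alpha_t\big(w_{t-1}-\eta_tK_t^\top\ell'(K_tw_{t-1}-v_t)\big).$$

A matrix-valued state with a coordinatewise loss consists of independent copies of this scheme.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[T]=\{1,\dots,T\}$. Scalar functions act on vectors coordinatewise. The input has $N$ bits in total, and each of its numbers is a rational with $O(\log N)$ bits. We assume that $\ell'$ can be evaluated in time polynomial in the number of bits of its argument and of the requested precision.

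**Assumption 2.1 (Stability).** The derivative $\ell'$ is $1$-Lipschitz, and $\eta_t\|K_t\|^2\le1$ for all $t$.

Under this assumption, every update is nonexpansive (Lemma A.1).

**Definition 2.2 (Evaluation).** Let $R=\max\{1,\max_t\|w_t\|\}$. To *$\varepsilon$-evaluate* a stable layer is to output vectors $\hat w_t$ with $\|\hat w_t-w_t\|\le\varepsilon R$ for all $t$.

An *algorithm* is a family of Boolean circuits of fan-in two that can be printed in polylogarithmic space. It may therefore use quasi-polynomially many gates. We use two standard facts (Borodin, 1977). Polylogarithmic-space computations have algorithms of polylogarithmic depth. An algorithm of depth $D$ can be simulated in space $O(D)+\operatorname{polylog}N$.

**Definition 2.3 (Saturating loss).** A convex loss is *saturating* if it is the sum of an affine function and a function $\ell_0$ such that $\ell_0(0)>0$ and, for some constant $C$,
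$$0\le\ell_0(z)\le Ce^{-z/C}\qquad\text{for all }z\ge0.$$

By convexity, $\ell_0$ is then nonnegative and non-increasing on $\mathbb R$. The logistic loss and the squared hinge loss $\frac12(1-z)_+^2$ are saturating. So are the Huber and log-cosh losses, as subtracting their right asymptotes shows.

## 3. Parallel Evaluation by Linear Scans

We first consider the recurrence
$$\tilde w_t=\alpha_t\big(\tilde w_{t-1}-\eta_tK_t^\top\varphi_t(K_t\tilde w_{t-1})\big),\qquad \tilde w_0=0,\tag{1}$$
where $\varphi_t$ acts coordinatewise and has all its secant slopes in $[\beta^2,1]$, for some $\beta\in(0,1)$.

If $\ell$ is $\beta^2$-strongly convex, then Scheme 1 has this form with $\varphi_t(y)=\ell'(y-v_t)$. For a general convex loss, we use the perturbation
$$\varphi_t(y)=(1-\beta^2)\,\ell'(y-v_t)+\beta^2\big(y+\ell'(-v_t)\big).\tag{2}$$

> **Scheme 2: Evaluation by Repeated Scans**
>
> **Initialization:** $c_t=\varphi_t(0)$ for all $t$.
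>
> **Repeat:**
> 1. *Scan.* Starting from $\hat w_0=0$, compute for all $t$
> $$y_t=K_t\hat w_{t-1},\qquad g_t=\beta y_t+c_t,\qquad \hat w_t=\alpha_t(\hat w_{t-1}-\eta_tK_t^\top g_t).$$
> 2. *Correct.* For every token separately, solve
> $$\beta\zeta_t+(1-\beta)\varphi_t(\zeta_t)=\beta y_t+(1-\beta)g_t,$$
> and set $c_t=\varphi_t(\zeta_t)-\beta\zeta_t$.

The scan is a gated delta rule with step sizes $\beta\eta_t$ and values $-c_t/\beta$. It is a prefix product of affine maps, so it has polylogarithmic depth.

**Theorem 3.1 (Square-root depth for every convex loss).** *Let $\varepsilon\in(0,1)$. Under Assumption 2.1 and with a suitable $\beta$, Scheme 2 $\varepsilon$-evaluates the layer in*
$$O\big(\sqrt{T/\varepsilon}\,\log(2T/\varepsilon)\big)$$
*repetitions. If $\ell$ is $(1/\kappa)$-strongly convex, then $O(\sqrt\kappa\log(2\kappa T/\varepsilon))$ repetitions suffice. For a fixed loss, each repetition has size $\operatorname{poly}(N/\varepsilon)$ and depth $\operatorname{polylog}(N/\varepsilon)$.*

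Appendix A contains the proof.

**Remark 3.2 (Relation to operator splitting).** Scheme 2 is a Peaceman–Rachford iteration (Lions & Mercier, 1979) on whole trajectories. Square-root rates for that iteration are known (Giselsson & Boyd, 2017), and trajectory splitting has been used for monotone circuits (Chaffey & Sepulchre, 2024). Here, Assumption 2.1 supplies the required monotonicity for arbitrary keys and gates.

## 4. A Matching Lower Bound

### 4.1 Main Result

We assume that some polynomial-time problem needs polynomial depth.

**Assumption 4.1 (Sequentiality).** For some $\delta>0$, some language in $\mathsf P$ has no algorithm of depth $O(n^\delta)$ on inputs of length $n$.

If this assumption fails, then $\mathsf P\subseteq\mathsf{SPACE}(n^\delta)$ for every $\delta>0$. For comparison, the simulation of Williams (2025) uses space $O(\sqrt{t\log t})$ for time $t$.

**Theorem 4.2 (The exponent $1/2$ is optimal).** *Let $\ell$ be a saturating loss with a $1$-Lipschitz derivative, and let $\gamma<1/2$. Under Assumption 4.1, no algorithm of depth $T^\gamma\operatorname{polylog}N$ can $\frac1{20}$-evaluate all stable layers with loss $\ell$. This remains true when all gates equal $1$ and all chunks are identical.*

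The proof has three steps. We encode a circuit as a system of halfspaces, let the layer solve the system, and apply the resulting speedup repeatedly. Appendix B contains the proofs for this section.

### 4.2 From Circuits to Halfspaces

Consider a circuit of size $S$ and depth $D$, together with its input. Let $\sigma=+1$ if it outputs $1$, and let $\sigma=-1$ otherwise.

**Proposition 4.3 (A well-conditioned encoding).** *In space $\operatorname{polylog}S$, one can construct*

- *affine functions $\rho_j(w)=\langle a_j,w\rangle-b_j$ on $\mathbb R^d$ for $j\in[M]$, where $M,d\le2^{\operatorname{polylog}S}$ and all coefficients have $O(\log M)$ bits;*
- *positive integers $J\le D\operatorname{polylog}S$, $\Lambda\le2^{O(\sqrt{\log J})}$, and $M_0\le M$;*
- *a set of coordinates, whose indicator vector normalized to unit length is denoted by $q$.*

*They have the following properties.*

1. *The matrix $A$ with rows $a_j$ satisfies $\|A\|^2\le\Lambda$.*
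2. *Some $u$ with $\|u\|^2\le2M_0$ satisfies $|\langle a_j,u\rangle|\le2$ and $\rho_j(u)\ge-\frac1{16J}$ for all $j$.*
3. *There is a set $\mathcal H$ of $M_0$ rows such that, for every $w$,*
$$\|w\|\le5\sqrt{M_0}\ \text{ and }\ \frac1{M_0}\sum_{j\in\mathcal H}\rho_j(w)\ge-\frac1{8J}\quad\Longrightarrow\quad\sigma\langle q,w\rangle\ge\frac{\sqrt{M_0}}4.$$

The construction does not compute $u$ or $\mathcal H$. Its variables correspond to the claims that a verifier might hold in an interactive proof about the circuit, and $u$ is the indicator of the true claims.

**Remark 4.4 (Differences from existing encodings).** Verifiers with little memory give rise to linear programs (Condon, 1989), and all of $\mathsf P$ has public-coin verifiers with polylogarithmic memory (Fortnow & Lund, 1993). Their rounds replace a polynomial over a large field by one evaluation. Used directly, such rounds make $\|A\|$ polynomial in $D$, which loses the exponent. Our verifier holds a binary matrix and discards one row or column at a time. After a small Fourier truncation, each round has operator norm $J^{o(1)}$.

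### 4.3 From Halfspaces to Layers

At a large scale, a saturating loss acts as a halfspace constraint. Gradient descent therefore finds a nearly feasible point whose norm is comparable to that of the scaled $u$.

**Proposition 4.5 (Layers simulate circuits).** *Let $\ell$ be as in Theorem 4.2. In space $\operatorname{polylog}S$, one can construct a stable layer with unit gates, with $T\le D^{2+o(1)}\operatorname{polylog}S$ identical chunks, and with $N\le2^{\operatorname{polylog}S}$, such that*
$$\sigma\langle q,w_T\rangle\ge R/16.$$

**Table 1.** Depth of $\frac1{20}$-evaluation, up to factors of $\operatorname{polylog}N$.

| Inner loss | Upper bound | Conditional lower bound |
|---|---|---|
| Strongly convex, curvature ratio $\kappa$ | $\sqrt\kappa$ | — |
| Saturating, arbitrary chunks | $\sqrt T$ | $T^{1/2-o(1)}$ |
| Saturating, one token per chunk | $\sqrt T$ | not polylogarithmic |

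## 5. Extensions

Throughout this section, $\ell$ is as in Theorem 4.2. Appendix C contains the proofs.

### 5.1 Regularization and Acceleration

Consider minimizing
$$\sum_j\ell(\langle a_j,w\rangle-v_j)+\frac\nu2\|w\|^2,\tag{3}$$
where the matrix $K$ of keys satisfies $\|K\|^2\le\kappa\nu$. Accelerated gradient descent (Nesterov, 1983) finds the minimizer $w^\circ$ to constant relative error in $\tilde O(\sqrt\kappa)$ iterations. The classical matching lower bounds restrict access to the objective. That restriction matters, since for the squared loss an algorithm that sees the data can solve (3) in polylogarithmic depth.

**Theorem 5.1 (Acceleration is depth-optimal).** *Under Assumption 4.1, for every $\gamma<1/2$, no algorithm of depth $\kappa^\gamma\operatorname{polylog}N$ finds a point within $\|w^\circ\|/20$ of $w^\circ$ on all instances of (3).*

### 5.2 One Token per Step

For the squared hinge loss, a token $(a,0)$ with step size $1/\|a\|^2$ projects the state onto the halfspace $\langle a,w\rangle\ge1$. This is the Passive-Aggressive update (Crammer et al., 2006). It differs from the full-step delta rule only in using a halfspace in place of a hyperplane.

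**Theorem 5.2 (Single tokens).** *Suppose that an algorithm of depth $\operatorname{polylog}N$ can $\frac1{20}$-evaluate either*

1. *all stable layers with loss $\ell$ and one token per chunk, or*
2. *all Passive-Aggressive layers.*

*Then every language in $\mathsf P$ is decidable in polylogarithmic space, and $\mathsf{EXP}=\mathsf{PSPACE}$.*

The second case uses the linear rate and the norm bound that Evron et al. (2023) proved for cyclic max-margin projections.

## 6. Related Work

Several methods parallelize nonlinear recurrences by repeated linear scans. Lim et al. (2024) use Newton iterations. Gonzalez et al. (2025) relate the performance of such solvers to how quickly the dynamics forget perturbations. Loo et al. (2026) develop and analyze a solver for TTT layers with deep memories, which is exact after $T$ iterations. Theorem 3.1 is restricted to linear memories, but it is sublinear in the worst case and requires no forgetting.

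Merrill et al. (2026) show that nonlinear recurrent networks can solve $\mathsf P$-complete problems with polynomial precision. Closest to our lower bound, Chatziafratis et al. (2019) simulate polynomial-space computations by online gradient descent on the hinge loss. Their updates are discontinuous and violate Assumption 2.1. Linear programming is $\mathsf P$-hard (Dobkin et al., 1979), but the gate-by-gate reduction tolerates only exponentially small errors. Lower bounds for parallel convex optimization (Nemirovski, 1994; Diakonikolas & Guzmán, 2019) are unconditional, but concern oracle models. To our knowledge, no earlier result gives a tight depth exponent for stable convex updates on explicit data.

Our verifier follows the layer-by-layer plan of Goldwasser et al. (2015). Its main step is a matrix version of sum-check (Lund et al., 1992), close in form to the inner-product folding of Bootle et al. (2016). The new ingredients are the one-row rounds and their spectral analysis.

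## 7. Discussion and Future Work

### 7.1 Limitations

Our lower bounds concern worst-case inputs. In the instances that give the tight exponent, the dimension and the chunk size are quasi-polynomial in $T$, and the values $v_j$ are nonzero. Our upper bound reduces depth at the price of more total work than sequential evaluation.

### 7.2 Future Work

For one token per step, we rule out polylogarithmic depth but do not determine the exponent. A polynomial-size version of Proposition 4.3 would give a polynomial lower bound there. We also leave open the losses that are neither strongly convex nor saturating, and upper bounds for nonlinear memories.

## References

- Behrouz, A., Razaviyayn, M., Zhong, P., and Mirrokni, V. It's all connected: A journey through test-time memorization, attentional bias, retention, and online optimization. arXiv, 2025.
- Bootle, J., Cerulli, A., Chaidos, P., Groth, J., and Petit, C. Efficient zero-knowledge arguments for arithmetic circuits in the discrete log setting. *EUROCRYPT*, 2016.
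- Borodin, A. On relating time and space to size and depth. *SIAM J. Comput.*, 1977.
- Chaffey, T. and Sepulchre, R. Monotone one-port circuits. *IEEE Trans. Autom. Control*, 2024.
- Chatziafratis, V., Roughgarden, T., and Wang, J. R. On the computational power of online gradient descent. *COLT*, 2019.
- Condon, A. *Computational Models of Games*. MIT Press, 1989.
- Crammer, K., Dekel, O., Keshet, J., Shalev-Shwartz, S., and Singer, Y. Online passive-aggressive algorithms. *JMLR*, 2006.
- Diakonikolas, J. and Guzmán, C. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.
- Dobkin, D., Lipton, R. J., and Reiss, S. Linear programming is log-space hard for P. *Inf. Process. Lett.*, 1979.
- Evron, I., Moroshko, E., Buzaglo, G., Khriesh, M., Marjieh, B., Srebro, N., and Soudry, D. Continual learning in linear classification on separable data. *ICML*, 2023.
- Fortnow, L. and Lund, C. Interactive proof systems and alternating time-space complexity. *Theor. Comput. Sci.*, 1993.
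- Giselsson, P. and Boyd, S. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Autom. Control*, 2017.
- Goldwasser, S., Kalai, Y. T., and Rothblum, G. N. Delegating computation: Interactive proofs for muggles. *J. ACM*, 2015.
- Gonzalez, X., Kozachkov, L., Zoltowski, D. M., Clarkson, K. L., and Linderman, S. W. Predictability enables parallelization of nonlinear state space models. *NeurIPS*, 2025.
- Lim, Y. H., Zhu, Q., Selfridge, J., and Kasim, M. F. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.
- Lions, P.-L. and Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.
- Loo, N., Tumma, N., Rusch, T. K., Lechner, M., Amini, A., and Rus, D. ParaTTT: Parallelizing test-time training layers with deep memories. arXiv:2610.38255, 2026.
- Lund, C., Fortnow, L., Karloff, H., and Nisan, N. Algebraic methods for interactive proof systems. *J. ACM*, 1992.
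- Merrill, W. et al. Why are linear RNNs more parallelizable? arXiv, 2026.
- Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- Nesterov, Y. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
- Sun, Y. et al. Learning to (learn at test time): RNNs with expressive hidden states. arXiv:2407.04620, 2024.
- Williams, R. R. Simulating time with square-root space. *STOC*, 2025.
- Yang, S., Wang, B., Zhang, Y., Shen, Y., and Kim, Y. Parallelizing linear transformers with the delta rule over sequence length. *NeurIPS*, 2024.
- Zhang, T. et al. Test-time training done right. arXiv, 2025.

## Appendix A. Proofs for Parallel Evaluation (Section 3)

### A.1 Auxiliary Lemmas

**Lemma A.1 (Energy inequality).** *Consider two sequences satisfying $w_t=\alpha_t(w_{t-1}-\eta_tK_t^\top g_t)$ and $y_t=K_tw_{t-1}$, and let $\Delta$ denote their difference. Then*
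$$\|\Delta w_t\|^2\le\|\Delta w_{t-1}\|^2-\eta_t\big(2\langle\Delta y_t,\Delta g_t\rangle-\|\Delta g_t\|^2\big).$$
*In particular, the updates of Scheme 1 and of (1) are nonexpansive.*

*Proof.* Expand the square, and use $\alpha_t\le1$ and $\eta_t\|K_t\|^2\le1$. If $g_t$ is a coordinatewise function of $y_t$ with slopes in $[0,1]$, then the term in parentheses is nonnegative. ∎

**Lemma A.2 (Contraction).** *After $j$ corrections, the next scan of Scheme 2 satisfies*
$$\max_t\|\hat w_t-\tilde w_t\|\le(1-\beta)^j\sqrt{T/\beta}\,\max_t\|\tilde w_t\|.$$

*Proof.* For a sequence as in Lemma A.1, put $c_t=g_t-\beta y_t$ and $o_t=\beta y_t+(1-\beta)g_t$. Write $\|c\|_\eta^2=\sum_t\eta_t\|c_t\|^2$. Let $\Delta$ compare a scan with the solution of (1), for which $g_t=\varphi_t(y_t)$.

Since $o_t-c_t=\beta(2y_t-g_t)$ and $o_t+c_t=(2-\beta)g_t$, Lemma A.1 gives
$$\beta(2-\beta)\big(\|\Delta w_t\|^2-\|\Delta w_{t-1}\|^2\big)\le\eta_t\big(\|\Delta c_t\|^2-\|\Delta o_t\|^2\big).$$
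Summing from $\Delta w_0=0$ yields
$$\|\Delta o\|_\eta\le\|\Delta c\|_\eta,\qquad \beta\|\Delta w_t\|^2\le\|\Delta c\|_\eta^2.\tag{4}$$

The correction maps $o$ to a new $c$, coordinate by coordinate. It is well defined because $\beta\zeta+(1-\beta)\varphi_t(\zeta)$ has slopes in $[\beta,1]$. For the solution of (1), it gives $\zeta_t=y_t$ and returns that solution's own $c_t$. Hence, in each coordinate, there is a secant slope $s\in[\beta^2,1]$ with
$$\Delta c^{\rm new}=\frac{s-\beta}{\beta+(1-\beta)s}\,\Delta o.$$
This ratio increases with $s$. It equals $1-\beta$ at $s=1$, and $-(1-\beta)/(1+\beta-\beta^2)$ at $s=\beta^2$. Together with (4), this gives $\|\Delta c^{\rm new}\|_\eta\le(1-\beta)\|\Delta c\|_\eta$.

Finally, $|\varphi_t(y)-\varphi_t(0)-\beta y|\le|y|$ in each coordinate. So initially
$$\|\Delta c\|_\eta^2\le\sum_t\eta_t\|K_t\tilde w_{t-1}\|^2\le T\max_t\|\tilde w_t\|^2.$$
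The second inequality in (4) completes the proof. ∎

### A.2 Main Result

**Recall Theorem 3.1.** Scheme 2 needs $O(\sqrt{T/\varepsilon}\log(2T/\varepsilon))$ repetitions, or $O(\sqrt\kappa\log(2\kappa T/\varepsilon))$ under strong convexity.

*Proof.* In the strongly convex case, let $\beta$ be the largest power of two strictly below $\kappa^{-1/2}$, and apply Lemma A.2.

In general, let $\beta$ be the largest power of two with $\beta^2\le\varepsilon/(2T)$, and use (2). In each coordinate,
$$|\varphi_t(y)-\ell'(y-v_t)|=\beta^2\big|y-\ell'(y-v_t)+\ell'(-v_t)\big|\le\beta^2|y|.$$
Thus, at the point $w_{t-1}$, the updates of Scheme 1 and of (1) differ by at most $\beta^2R$. By nonexpansiveness, $\|\tilde w_t-w_t\|\le T\beta^2R\le\varepsilon R/2$. In particular $\|\tilde w_t\|\le2R$, and Lemma A.2 makes the remaining error at most $\varepsilon R/2$ within the stated number of repetitions.

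It remains to account for precision. Nonexpansiveness gives $R\le\operatorname{poly}(N)$, so all quantities are bounded by $\operatorname{poly}(N/\varepsilon)$. A scan is an iterated product of rational matrices, which is computable exactly in polylogarithmic depth and polynomial size. The scalar equations are solved by bisection. By the contraction above, an error of norm $\xi$ in every computation of $c$ adds at most $\xi/\beta$ to $\|\Delta c\|_\eta$. It therefore suffices to compute $c$ to $O(\log(N/\varepsilon))$ bits. ∎

## Appendix B. Proofs for the Lower Bound (Section 4)

We may assume that all gates are AND or NAND gates. Pad the circuit to $2^m$ nodes, indexed by $z\in\{0,1\}^m$, where $m=O(\log S)$. Node $z$ has predecessors $z',z''$ and a negation bit $\operatorname{neg}(z)$. An input node has $z'=z''=z$ and $\operatorname{neg}(z)=0$.

Let $s_0$ hold the input on the input nodes and zero elsewhere. Over $\mathbb F_2$, define
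$$s_i(z)=\operatorname{neg}(z)+s_{i-1}(z')\,s_{i-1}(z'').\tag{5}$$
The output of the circuit is $s_D(z_{\rm out})$.

### B.1 Auxiliary Lemmas

For a nonzero $r\in\mathbb F_2^p$, let $P_r:\mathbb F_2^p\to\mathbb F_2^{p-1}$ be a surjective linear map with kernel $\{0,r\}$. Concretely, if $i$ is the first nonzero position of $r$, then $P_ry$ is $y+y_ir$ with position $i$ deleted.

**Definition B.1 (Claim chain).** A *claim chain* of length $H$ and width $k$ consists of a finite product set $\mathcal X$, finite sets $\Omega_0=\{0,1\},\Omega_1,\dots,\Omega_H$, and functions $f_h:\mathcal X\to\Omega_h$. Each round $h\in\{0,\dots,H-1\}$ has one of two types.

- **Prover round.** There are maps $G_{h,x}:\Omega_{h+1}\to\Omega_h$, each at most two-to-one, with $f_h(x)=G_{h,x}(f_{h+1}(x))$.
- **Verifier round.** Up to transposing, $\Omega_h=\mathbb F_2^{p\times p'}$ and $\Omega_{h+1}=\mathbb F_2^{(p-1)\times p'}$, where $p\ge p'$ and $p>k$. A designated coordinate of $\mathcal X$ ranges over $\mathbb F_2^p\setminus\{0\}$. Writing $x[r]$ for $x$ with that coordinate replaced by $r$, we have $f_{h+1}(x[r])=P_rf_h(x)$ for all $x$ and $r$.

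Informally, $x$ stores recent coins, and $f_h(x)$ is the true value of the current claim.

**Lemma B.2 (Circuits have short claim chains).** *For every $k\ge1$, there is a claim chain of width $k$ and length $O(Dmk^2)$ in which $f_0$ is identically the circuit's output. It satisfies $\log|\mathcal X|=O(mk^2)$ and $\log|\Omega_h|=O(k^2)$. The maps $G_{h,x}$ and $f_H$ are computable in space $\operatorname{poly}(m,k)$.*

*Proof.* Call a quantity *explicit* if it is computable in space $\operatorname{poly}(m,k)$ from the round, the stored coins, the circuit, and its input.

**Passing to a new claim.** Suppose that the current claim $f$ equals $G(f')$, where $G$ is explicit and $f'$ has $b$ bits. We can pass from $f$ to $f'$ in $b+1$ prover rounds. The first $b$ rounds append the bits of $f'$ to the claim, and their maps delete one bit. The last round uses the injection $E\mapsto(G(E),E)$.

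**Folding.** Suppose that the current claim is
$$\sum_{z\in\{0,1\}^m}U(z)V(z)^\top,\qquad U(z),V(z)\in\mathbb F_2^{k'},\quad k\le k'\le2k.$$
For $\bar z\in\{0,1\}^{m-1}$, let $U'(\bar z)$ stack $U(0,\bar z)$ on top of $U(1,\bar z)$. Define $V'$ likewise. The claim is the sum of the two diagonal blocks of $\sum_{\bar z}U'(\bar z)V'(\bar z)^\top$, so we pass to this $2k'\times2k'$ matrix.

Next, we alternate verifier rounds on rows and columns, through the shapes
$$p\times p\ \to\ (p-1)\times p\ \to\ (p-1)\times(p-1),$$
until the shape is $k\times k$. Each round shortens a longest side, whose length exceeds $k$. The claim is now $\sum_{\bar z}(PU'(\bar z))(QV'(\bar z))^\top$, where $P$ and $Q$ are determined by the new coins. This has the original form, with one summation bit fewer.

After $m$ repetitions and $O(mk^2)$ rounds, the claim is $\tilde U\tilde V^\top$, where
$$\tilde U=\sum_zP(z)U(z),\qquad\tilde V=\sum_zQ(z)V(z).$$
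The $k\times k'$ matrices $P(z)$ and $Q(z)$ are products of blocks of the matrices above. They are explicit, and depend only on $z$ and the coins of this folding.

**One phase.** Phase $i$, for $i=D,\dots,1$, starts from a claim
$$\sum_zC(z)s_i(z),\qquad C(z)\in\mathbb F_2^k,\tag{6}$$
where $C$ is explicit and depends only on the coins of the preceding phase. For $i=D$, take $C(z_{\rm out})=e_1$, the first basis vector, and $C(z)=0$ elsewhere. We first pass from $f_0$ to this claim.

By (5), the claim (6) is an explicit function of $\sum_zU(z)V(z)^\top$, with
$$U(z)=C(z)s_{i-1}(z'),\qquad V(z)=e_1s_{i-1}(z'').$$
Pass to this matrix and fold it. Then pass to the stacked vector $(\tilde U;\tilde V)$. This vector is linear in $s_{i-1}$, and equals $\sum_zC'(z)s_{i-1}(z)$ for explicit vectors $C'(z)\in\mathbb F_2^{2k}$.

The stacked vector is the first column of $\sum_zU(z)V(z)^\top$, now with $U=C'$ and $V=e_1s_{i-1}$. Pass to this matrix and fold again. This time $\tilde U$ is explicit, so we can pass from $\tilde U\tilde V^\top$ to
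$$\tilde V=\sum_z\big(Q(z)e_1\big)s_{i-1}(z).$$
This is (6) for $i-1$, and its coefficients depend only on the coins of the current phase.

**Storing the coins.** Every claim and map depends only on the coins already drawn in the current phase and those of the preceding phase. All phases use the same sequence of shapes. Let $\mathcal X$ be the product of two copies of the coin sets of one phase, and let successive phases use the two copies alternately. A verifier round then overwrites a coordinate on which its current claim does not depend, as Definition B.1 requires.

The last claim is (6) for $i=0$, which is explicit. ∎

The next lemma controls the norm of a verifier round. Let $p\ge p'$, $\Omega=\mathbb F_2^{p\times p'}$, and $\Omega'=\mathbb F_2^{(p-1)\times p'}$. Write $\chi_\xi(E)=(-1)^{\operatorname{tr}(\xi^\top E)}$. For an integer $c\ge2$, let $\Pi$ be the orthogonal projection of $\mathbb R^{\Omega'}$ onto
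$$\operatorname{span}\{\chi_\xi:\xi\in\Omega',\ \operatorname{rank}\xi\ge p'-c\}.$$
Put $\theta=2^{-c^2}$. Expectations over $r$ are uniform on $\mathbb F_2^p\setminus\{0\}$.

**Lemma B.3 (Discarding one row).**

1. *If $E\ne E^*$, then $P_rE=P_rE^*$ for at most one $r$.*
2. *Every entry of $\mathrm{Id}-\Pi$ has absolute value at most $\theta$, and every row has norm at most $\sqrt\theta$.*
3. *For any functions $\phi_r\in\mathbb R^{\Omega'}$, the function $\psi(E)=\mathbb E_r(\Pi\phi_r)(P_rE)$ satisfies $\|\psi\|^2\le2^c\,\mathbb E_r\|\phi_r\|^2$.*

*Proof.* For part 1, equality requires every nonzero column of $E-E^*$ to equal $r$.

For part 2, a discarded $\xi$ annihilates a subspace of $\mathbb F_2^{p'}$ of dimension $c+1$. There are at most $4\cdot2^{(c+1)(p'-c-1)}$ such subspaces. A uniform $\xi$ annihilates a given one with probability $2^{-(c+1)(p-1)}$. Since $p\ge p'$, the fraction of discarded $\xi$ is at most $4\cdot2^{-c(c+1)}\le\theta$.

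The entries of $\mathrm{Id}-\Pi$ are $|\Omega'|^{-1}\sum_{\xi\text{ discarded}}\chi_\xi(E)\chi_\xi(E')$, so this fraction bounds them. In an orthogonal projection, the squared norm of a row equals its diagonal entry.

For part 3, expand $\phi_r=\sum_\xi\hat\phi_r(\xi)\chi_\xi$. We have $\chi_\xi(P_rE)=\chi_{P_r^\top\xi}(E)$. The map $\xi\mapsto P_r^\top\xi$ is a rank-preserving bijection onto $\{\zeta\in\Omega:r^\top\zeta=0\}$. Denote its inverse by $\xi_r$. Then $\hat\psi(\zeta)=0$ if $\operatorname{rank}\zeta<p'-c$, and otherwise
$$\hat\psi(\zeta)=\mathbb E_r\big[\mathbf 1\{r^\top\zeta=0\}\,\hat\phi_r(\xi_r(\zeta))\big].$$
In the latter case,
$$\Pr_r(r^\top\zeta=0)=\frac{2^{p-\operatorname{rank}\zeta}-1}{2^p-1}\le2^{c-p'}.$$
Apply Cauchy–Schwarz to each coefficient and sum over $\zeta$. By Parseval's identity and $|\Omega|=2^{p'}|\Omega'|$,
$$\|\psi\|^2=|\Omega|\sum_\zeta\hat\psi(\zeta)^2\le|\Omega|\,2^{c-p'}\,\mathbb E_r\sum_\xi\hat\phi_r(\xi)^2=2^c\,\mathbb E_r\|\phi_r\|^2.\qquad∎$$

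### B.2 The System of Halfspaces

**Recall Proposition 4.3.** A circuit has an encoding with a small operator norm, a nearly feasible point $u$, and a readout $q$ that is correct on all bounded, nearly feasible points.

*Proof.* Take the chain of Lemma B.2. Append identity prover rounds so that $J=H+2$ is a perfect square. Since $J=O(Dmk^2)$ and $D\le2^m$, we can choose $k=O(m)$ with $2^k\ge32J$. Let $c$ be the least integer with $\theta=2^{-c^2}\le(40J)^{-2}$ and $c\ge2$. Put
$$X=|\mathcal X|,\qquad M_0=XJ,\qquad\Lambda=2^{c+2}.$$

**Construction.** There is a variable $w[h,x,E]$ for each $0\le h\le H$, $x\in\mathcal X$, and $E\in\Omega_h$. There is also a variable $w[\mathrm{out},x]$ for each $x$. The readout is
$$\langle q,w\rangle=X^{-1/2}\sum_xw[\mathrm{out},x].$$
For every $x$, we include the following functions $\rho_j$.

- *Output rows*, for $o\in\{0,1\}$:
$$\frac{2o-1}{\sqrt J}\,w[\mathrm{out},x]-w[0,x,o]+\frac12.$$
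- *Rows of a prover round $h$*, for $E\in\Omega_{h+1}$:
$$w[h,x,G_{h,x}(E)]-w[h+1,x,E].$$
- *Rows of a verifier round $h$*, for $E\in\Omega_h$, with the projection $\Pi$ of the appropriate shape:
$$w[h,x,E]-\mathbb E_r\big(\Pi\,w[h+1,x[r],\cdot\,]\big)(P_rE).$$
- *A base row*:
$$w[H,x,f_H(x)]-1.$$

The numbers of rows and variables are $2^{\operatorname{polylog}S}$. Within a row, the coefficients have a common denominator of size $\operatorname{poly}(M)$. Each coefficient is computable in space $\operatorname{polylog}S$, by Lemma B.2 and by enumerating the characters that define $\Pi$.

**Property 1.** Write $A=A^+-A^-$, where $A^+$ contains the first term of each row. Each row of $A^+$ has one nonzero entry, of magnitude at most $1$. Each column has at most two nonzero entries. Thus $\|A^+\|\le\sqrt2$.

The matrix $A^-$ is block diagonal with respect to the levels. The blocks of the output rows and the prover rounds are identities. For a verifier round, Lemma B.3(3) bounds the squared norm of the image by
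$$2^c\sum_x\mathbb E_r\|w[h+1,x[r],\cdot\,]\|^2=2^c\,\|w[h+1,\cdot,\cdot\,]\|^2,$$
because $x[r]$ is uniform when $x$ and $r$ are. Hence $\|A\|^2\le(\sqrt2+2^{c/2})^2\le\Lambda$.

**Property 2.** Define
$$u[h,x,E]=\mathbf 1\{E=f_h(x)\},\qquad u[\mathrm{out},x]=\sigma\sqrt J/2.$$
Then $\|u\|^2=X(H+1)+XJ/4\le2M_0$. The entries of $\Pi$ have magnitude at most $1$, so $|\langle a_j,u\rangle|\le2$ for every row.

The output and base rows vanish at $u$. The prover rows are nonnegative, since $E=f_{h+1}(x)$ implies $G_{h,x}(E)=f_h(x)$. By Lemma B.3(1,2), a verifier row is at least
$$\mathbf 1\{E=f_h(x)\}-\Pr_r\big(P_rE=P_rf_h(x)\big)-\theta\ \ge\ -2^{-k}-\theta\ \ge\ -\frac1{16J}.$$

**Property 3.** For every $x$, put into $\mathcal H$:

- the output row with $o=f_0(x)$;
- the row of each prover round with $E=f_{h+1}(x)$;
- the row of each verifier round with $E=f_h(x)$;
- the base row.

These are $XJ=M_0$ rows. Let $\mu_h=X^{-1}\sum_xw[h,x,f_h(x)]$, and average each kind of row over $x$. The output rows give $\sigma\langle q,w\rangle/\sqrt{M_0}-\mu_0+\frac12$. A prover round gives $\mu_h-\mu_{h+1}$, and the base rows give $\mu_H-1$.

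For a verifier round, use $P_rf_h(x)=f_{h+1}(x[r])$ and the uniformity of $x[r]$. By Lemma B.3(2) and Cauchy–Schwarz, the average is
$$\mu_h-\frac1X\sum_x\big(\Pi\,w[h+1,x,\cdot\,]\big)(f_{h+1}(x))\le\mu_h-\mu_{h+1}+\sqrt{\frac\theta X}\,\|w[h+1,\cdot,\cdot\,]\|.$$
Summing over the levels telescopes the $\mu_h$. Another application of Cauchy–Schwarz gives
$$\frac J{M_0}\sum_{j\in\mathcal H}\rho_j(w)\le\frac{\sigma\langle q,w\rangle}{\sqrt{M_0}}-\frac12+\sqrt{\frac{\theta J}X}\,\|w\|.$$
Under the hypotheses of Property 3, the left side is at least $-1/8$, and the last term is at most $5J\sqrt\theta\le1/8$. Therefore $\sigma\langle q,w\rangle\ge\sqrt{M_0}/4$. ∎

### B.3 The Layer

Fix a constant $\lambda<\ell_0(0)$ that is the reciprocal of a positive integer. By Definition 2.3, we can choose a positive integer $\omega=O(\log M)$ with $2M\ell_0(\omega)\le\lambda/2$. Set
$$\Gamma=16J\omega,\qquad\eta=\frac1{2\Lambda},\qquad T=\frac{2\Gamma^2}{\eta\lambda}.\tag{7}$$

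Every chunk has gate $1$, step size $\eta$, and the following two tokens for each $j\in[M]$:
$$(a_j,\ \Gamma b_j-2\omega)\qquad\text{and}\qquad(-a_j,\ -2\Gamma-\omega).$$
Its key matrix satisfies $\eta\|K\|^2=2\eta\|A\|^2\le1$, so the layer is stable. Within each pair, the affine parts of the loss sum to a constant. The layer therefore runs gradient descent on
$$L(w)=\sum_{j=1}^M\Big[\ell_0\big(\Gamma\rho_j(w/\Gamma)+2\omega\big)+\ell_0\big(2\Gamma+\omega-\langle a_j,w\rangle\big)\Big].$$

**Lemma B.4 (Low loss reveals the output).** *We have $L(\Gamma u)\le\lambda/2$. Moreover, if $L(w)\le M_0\lambda$ and $\|w\|\le5\Gamma\sqrt{M_0}$, then $\sigma\langle q,w\rangle\ge\Gamma\sqrt{M_0}/4$.*

*Proof.* By Property 2, all $2M$ arguments of $\ell_0$ are at least $\omega$ at $\Gamma u$. This gives the first claim.

For the second, let $\bar\rho$ be the average of $\rho_j(w/\Gamma)$ over $\mathcal H$. Nonnegativity of $\ell_0$ and Jensen's inequality give
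$$\ell_0(\Gamma\bar\rho+2\omega)\le L(w)/M_0\le\lambda<\ell_0(0).$$
Since $\ell_0$ is non-increasing, $\bar\rho>-2\omega/\Gamma=-1/(8J)$. Apply Property 3 to $w/\Gamma$. ∎

**Recall Proposition 4.5.** The layer has $T\le D^{2+o(1)}\operatorname{polylog}S$ chunks and satisfies $\sigma\langle q,w_T\rangle\ge R/16$.

*Proof.* By (7), $T=O(J^2\Lambda\log^2M)\le D^{2+o(1)}\operatorname{polylog}S$. The bounds on size and space follow from Proposition 4.3.

The function $L$ is convex and $(1/\eta)$-smooth. Thus $L(w_t)$ is non-increasing, and every $z$ satisfies
$$\|w_t-z\|^2+2\eta\big(L(w_t)-L(z)\big)\le\|w_{t-1}-z\|^2.$$
Summing with $z=\Gamma u$ gives
$$\|w_t-\Gamma u\|^2+2\eta t\big(L(w_t)-L(\Gamma u)\big)\le2M_0\Gamma^2.\tag{8}$$
Since $2\eta T=4\Gamma^2/\lambda$, we get $L(w_T)\le\lambda/2+M_0\lambda/2\le M_0\lambda$.

For $t\le T$, inequality (8) also gives $\|w_t-\Gamma u\|^2\le2M_0\Gamma^2+2\Gamma^2\le4M_0\Gamma^2$. Hence $R\le4\Gamma\sqrt{M_0}$. Lemma B.4 now yields
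$$\sigma\langle q,w_T\rangle\ge\Gamma\sqrt{M_0}/4\ge R/16.\qquad∎$$

### B.4 Main Result

**Recall Theorem 4.2.** Under Assumption 4.1, depth $T^\gamma\operatorname{polylog}N$ is impossible for $\gamma<1/2$.

*Proof.* Suppose that such an algorithm exists. We may take $\gamma>0$. Fix $\gamma'\in(2\gamma,1)$.

Given a circuit and its input, construct the layer of Proposition 4.5. Its dimensions depend only on $S$ and $D$. Evaluate it, and return the sign of $\langle q,\hat w_T\rangle$. This sign equals $\sigma$, because $1/20<1/16$. The construction and the readout have depth $\operatorname{polylog}S$. We thus evaluate circuits of size $S$ and depth $D$ with
$$\text{size }2^{\operatorname{polylog}S}\qquad\text{and}\qquad\text{depth }D^{\gamma'}\operatorname{polylog}S.$$

Now suppose that a language has an algorithm of depth $n^e\operatorname{polylog}n$. Its circuits have size $2^{\operatorname{polylog}n}$. Hard-wiring their descriptions into this evaluator gives circuits of depth $n^{\gamma'e}\operatorname{polylog}n$ for the same language. They can still be printed in space $\operatorname{polylog}n$.

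Every language in $\mathsf P$ has an algorithm with some finite exponent $e$. For any $\delta>0$, a constant number of repetitions brings the exponent below $\delta$. This contradicts Assumption 4.1. ∎

## Appendix C. Proofs for the Extensions (Section 5)

### C.1 Regularization and Acceleration

**Recall Theorem 5.1.** Under Assumption 4.1, problem (3) cannot be solved to relative error $1/20$ in depth $\kappa^\gamma\operatorname{polylog}N$ for $\gamma<1/2$.

*Proof.* Use the tokens of Appendix B.3 and $\nu=1/(\eta T)$, so that we may take $\kappa=T$. Up to a constant, the objective is $L(w)+\|w\|^2/(2\eta T)$. Comparing its minimizer with $\Gamma u$ gives
$$L(w^\circ)+\frac{\lambda\|w^\circ\|^2}{4\Gamma^2}\le\frac\lambda2+\frac{M_0\lambda}2\le M_0\lambda.$$
Hence $L(w^\circ)\le M_0\lambda$ and $\|w^\circ\|\le2\Gamma\sqrt{M_0}$. By Lemma B.4,
$$\sigma\langle q,w^\circ\rangle\ge\Gamma\sqrt{M_0}/4\ge\|w^\circ\|/8.$$
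An approximation with relative error $1/20$ therefore reveals $\sigma$. The argument of Appendix B.4 applies with $\kappa$ in place of $T$. ∎

### C.2 One Token per Step

We use the following published result.

> **Theorems 4.7 and 4.12 of Evron et al. (2023), for one example per task.** Consider $n\ge3$ vectors $a_i$ of norm at most $r$. Suppose that $\mathcal W=\{w:\langle a_i,w\rangle\ge1\ \forall i\}$ is nonempty, and let $w^\star$ be its point of minimum norm. Cyclic projections onto these halfspaces, started at $0$, satisfy $\|w_t\|\le2\|w^\star\|$ for all $t$. When $n$ divides $t$,
> $$\operatorname{dist}^2(w_t,\mathcal W)\le4\|w^\star\|^2\exp\Big(-\frac t{16n^2\|w^\star\|^2r^2}\Big).$$

**Recall Theorem 5.2.** Polylogarithmic-depth evaluation with one token per step implies $\mathsf{EXP}=\mathsf{PSPACE}$.

*Proof.* In each case, we construct in space $\operatorname{polylog}S$ a layer of size $2^{\operatorname{polylog}S}$ whose final state satisfies $\sigma\langle q,w\rangle>R/20$. The assumed algorithm then decides every language in $\mathsf P$ in polylogarithmic depth, and hence in polylogarithmic space. Padding gives $\mathsf{EXP}=\mathsf{PSPACE}$.

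**1. A saturating loss.** Present the $2M$ tokens of Appendix B.3 one at a time, with step size $\eta/Z$, for $ZT$ passes. Let $Y\le2^{\operatorname{polylog}S}$ be a positive integer that bounds the gradient norm of every token on the ball of radius $4\Gamma\sqrt{M_0}+1$. Take $Z=100T(2M)^2Y$.

Compare this layer with $ZT$ full gradient steps of size $\eta/Z$ on $L$. The consequences of (8) depend only on the product of the step size and the number of steps. So these full-gradient iterates have norm at most $4\Gamma\sqrt{M_0}$, and their final signed readout is at least $\Gamma\sqrt{M_0}/4$.

Start one pass from any such iterate. During the pass, the state moves by at most $2M\eta Y/Z\le1$. Each token's gradient is $(1/\eta)$-Lipschitz, so the pass ends within $(2M)^2\eta Y/Z^2$ of the next full-gradient iterate. Passes are nonexpansive, so these errors sum to at most $1/100$. Consequently,
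$$R\le4\Gamma\sqrt{M_0}+2,\qquad\sigma\langle q,w\rangle\ge\frac{\Gamma\sqrt{M_0}}4-\frac1{100}>\frac R{20},$$
where we used $\Gamma\ge16$.

**2. Passive-Aggressive layers.** Add one coordinate $\tau$ to the state, and extend $q$ by zero. Cycle through the keys
$$(0,1)\qquad\text{and}\qquad(16Ja_j,\ 2-16Jb_j),\quad j\in[M].$$
By Property 2, the point $(u,1)$ has inner product at least $1$ with every key. The quoted result gives $R\le2\sqrt{2M_0+1}\le4\sqrt{M_0}$.

It also shows that, after $2^{\operatorname{polylog}S}$ cycles, the state $(w,\tau)$ has inner product at least $0.9$ with every key. Thus
$$\tau\ge0.9,\qquad\|w/\tau\|\le5\sqrt{M_0},\qquad\rho_j(w/\tau)\ge-\frac1{8J}\quad\text{for all }j.$$
Property 3 gives $\sigma\langle q,w\rangle\ge0.9\sqrt{M_0}/4>R/20$. ∎
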